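# Three Features Suffice: Using Latent Subsets to Identify Arbitrarily Dependent Weak Supervision Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for weak supervision learn source accuracies without ground truth by restricting how the sources depend on one another. Socratic learning augments such a model with a few binary features that shift the accuracies on latent subsets of the data. We ask whether these subsets can replace the restriction on dependencies, and we show that they can. If three features shift the accuracies of ten sources in general position, then unlabeled data identify the augmented model, apart from two explicit degeneracies. The sources may have arbitrary class-specific dependencies of every order, and each subset may have its own unknown class balance. The number three is sharp: two features suffice for almost every dependency structure but not for all, and one does not suffice. Although a model with $M$ sources then has about $2\cdot3^M$ parameters, under quantitative forms of our conditions its accuracies can be estimated to error $\epsilon$ from $\tilde O(M/\epsilon^2)$ unlabeled points.

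## 1 Introduction

Weak supervision labels training data by combining noisy sources such as heuristics and knowledge bases. A generative model infers the accuracies of the sources from how often they agree [2, 3]. Sources can also agree because they share a mistake, so this inference needs an assumption. The usual one is that the sources are independent given the true label, or that enough edges are missing from their dependency graph [4–7]. It is hard to justify when all sources read the same input or come from the same author.

Varma et al. [1] study a different problem: the accuracy of a source can change across *latent subsets* of the data. Their method, Socratic learning, selects a few binary features and adds terms through which these features shift the accuracies. They analyze independent sources, and remark that other generative models can be augmented in the same way. In their work the subsets are a defect to be repaired. We ask whether they are also a resource. *If the model being augmented is completely unknown, do the latent subsets determine it?*

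Three things make this difficult. First, an unrestricted model has two free parameters for every pattern of votes, so a single subset says nothing about the label. Second, the shifts and the class balances are unknown too. Finally, a parameter count cannot settle the question. With two features there are more equations than unknowns, yet some models are not identifiable.

We eliminate the unrestricted model with a determinant, which leaves a short sum of exponentials in the votes. Its length does not depend on the number of sources. We show that such a sum can vanish on all vote patterns only if its terms cancel in groups, and we classify the possible cancellations.

For an example, consider the image task of [1], in which every heuristic reads the same caption. If a quarter of the captions are misleading, the heuristics fail together. On homogeneous data, their votes look exactly as if the captions were always right and the heuristics more accurate. Now suppose that three image features shift how well each heuristic tracks the true label. A shift multiplies the weight of a vote pattern by reciprocal factors under the two labels. The frequencies of a pattern across the eight subsets therefore reflect how its mass is split between the labels. We prove that they determine this split.

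**Summary of Contributions** Our main result is that three features identify the augmented model under arbitrary dependencies (Section 3.2). In Section 3.3, we show that the identification is stable with a constant independent of the number of sources, which gives a nearly linear sample bound. In Section 4, we show that fewer features are not enough.

## 2 Background

Each object has an unknown label $Y\in\{-1,1\}$, votes $\Lambda\in\mathcal V=\{-1,0,1\}^M$ with $0$ denoting abstention, and selected features $X\in\{-1,1\}^K$. We call a value of $\Lambda$ a *pattern* and a value of $X$ a *subset*. We take the features as given.

**Generative Model** For a single object, the model of [1] is

$$\pi(\lambda,x,y)\propto \exp(y\,\phi^T\lambda)\,\exp(y\,\lambda^TWx). \tag{1}$$

The first factor describes independent sources. In the second, column $W_i$ of $W\in\mathbb R^{M\times K}$ is the shift in accuracies caused by feature $i$.

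**Augmented Model** We keep the second factor and leave the rest free. An *augmented model* is a distribution

$$\pi(\lambda,x,y)=A_y(\lambda)\,B_y(x)\,\exp(y\,\lambda^TWx), \tag{2}$$

where $A_\pm$ and $B_\pm$ are arbitrary positive functions. The *base model* $A$ allows any dependencies among the sources. The factor $B$ allows any frequency and class balance for each subset. The remaining assumption is that the features change only the accuracy terms $y\lambda_j$, while the interactions among sources are shared across subsets.

**Identifiability** Unlabeled data reveal $p(\lambda,x)=\sum_y\pi(\lambda,x,y)$. Two models are *equivalent* if they have the same $p$. Every model is equivalent to its *flip* $\pi(\lambda,x,-y)$, which has weights $-W$. The flip is resolved as usual by assuming that the sources are better than random on average. Probabilistic training labels are given by the odds

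$$o(\lambda,x)=\pi(\lambda,x,1)/\pi(\lambda,x,-1).$$

When $K=0$, every choice of odds is compatible with every $p$.

## 3 Identification from Latent Subsets

In this section, we first state our conditions. We then give the identification theorem, followed by its finite-sample form.

### 3.1 Conditions

The features must affect several sources in different ways. We call $W$ **$r$-robust** if it has rank $K$ after any $r$ rows are deleted. Almost every $W$ with $M\ge K+r$ is $r$-robust.

Next, if the votes are independent of the label on some subset, the class balance there can be changed without changing $p$. We exclude this with a slightly stronger requirement. The votes are **informative** on $x$ if there is no $c\in\mathbb R^K$ for which $o(\cdot,x)$ is constant on $\{\lambda:W^T\lambda\ne c\}$. It is enough that the odds be strictly monotone in the vote of one source whose row of $W$ is nonzero, for one setting of the other votes.

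Finally, a pattern $\lambda$ is **flat** if $o(\lambda,x)$ does not depend on $x$. Its label cannot be identified, because mass can be moved between $A_+(\lambda)$ and $A_-(\lambda)$. All flat patterns have the same value of $W^T\lambda$, so for almost every $W$ there is at most one. In model (1) it is the pattern on which every source abstains.

### 3.2 Identifying the Augmented Model

**Theorem 1.** *Let $\pi$ be an augmented model with $K=3$. Suppose that $W$ is $7$-robust and that the votes are informative on every subset. Let $\pi'$ be any equivalent augmented model. Then, after flipping $\pi'$ if necessary, $W'=W$ and*

$$\pi'(\lambda,x,y)=\pi(\lambda,x,y)$$

*for all $x$, all $y$, and every pattern $\lambda$ that is not flat.*

The base model need not be generic, and no conditions are placed on $\pi'$. If no nonzero pattern is flat, all accuracies $\mathbb E[Y\Lambda_j\mid X=x]$ are identified. When $K>3$, conditioning on all but three features gives another model of the form (2). The theorem can then be applied to each block of eight subsets, and the base model may even differ between blocks.

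We sketch the proof here and give it in full in Appendix A. For each pattern, the vector $p(\lambda,\cdot)$ lies in a plane determined by $(W,B)$ and in another determined by $(W',B')$. On four subsets forming a face of the feature cube, this makes a determinant vanish. The determinant has eight positive and eight negative exponential terms. After we set aside at most seven sources, the two sets of exponents must coincide. Comparing their convex hulls leaves five possibilities for $W'$ on that face. The third feature eliminates all but $\pm W$, and a combinatorial argument on the feature cube then determines $B$.

The result does not depend on abstentions.

**Corollary 1.** *Theorem 1 holds for $\mathcal V=\{-1,1\}^M$ if $W$ is $14$-robust.*

### 3.3 Learning from Unlabeled Data

Theorem 1 uses the probabilities of all $3^M$ patterns, most of which never appear in a sample of realistic size. We now show that they need not be estimated individually.

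Let $K=3$ and $M\ge10$, and let $\bar\Lambda$ be the average vote. Let $\mathcal C_\tau$ be the set of augmented models satisfying the following conditions.

- **(C1)** Every $3\times3$ submatrix of the first ten rows of $W$ has determinant at least $\tau$ in absolute value.
- **(C2)** $\pi(\lambda_1,\dots,\lambda_{10},x,y\mid\lambda_{11},\dots,\lambda_M)\ge\tau$ for all $\lambda,x,y$.
- **(C3)** $\mathbb E[Y\bar\Lambda\mid X=x,Y=y]\ge\tau$ for all $x,y$.
- **(C4)** For every $\lambda$, the function $\log o(\lambda,\cdot)$ varies by at least $\tau$ over any seven subsets.

Condition (C1) implies $7$-robustness. Under (C2), no pattern makes the label certain, as is the case when the sources can all fail together. Condition (C3) says that the average source is better than random, and (C4) keeps patterns away from being flat.

The class still has exponentially many free parameters. It contains a version of the caption example for every $M\geq 10$, with $\tau$ independent of $M$. In the base model, let $Y$ be uniform and let a hidden caption label equal $Y$ with probability $3/4$. Let the sources independently copy the caption label, abstain, or contradict it with probabilities $0.6$, $0.2$ and $0.2$. Take $B_y(x)\propto e^{y(x_1+x_2+x_3)}$ and $\sum_{j,i}|W_{ji}|\le0.01$, with the first ten rows fixed in general position.

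**Theorem 2.** *For every $\tau>0$ there is a constant $C$, independent of $M$, with the following properties.*

*(a) All $\pi,\pi'\in\mathcal C_\tau$ satisfy $\|\pi-\pi'\|_1\le C\|p-p'\|_1$.*

*(b) Let $\mathcal G$ be a finite family of functions $g(\lambda,x,y)\in[-1,1]$. There is an estimator $\hat\pi$, computed from $N\ge2$ independent draws of $(\Lambda,X)$, such that the following holds. If the true distribution $\pi^\circ$ is within $\ell_1$ distance $\eta$ of a member of $\mathcal C_\tau$, then with probability at least $1-\delta$,*

$$\max_{g\in\mathcal G}\big|\mathbb E_{\hat\pi}g-\mathbb E_{\pi^\circ}g\big|\le C\left(\eta+\sqrt{\frac{M\log N+\log(|\mathcal G|/\delta)}{N}}\right).$$

The $8M$ functions $y\lambda_j\mathbf 1\{x=x_0\}$ give the accuracy of every source on every subset. Error indicators let us select a nearly best rule among $e^{O(M)}$ labeling rules at the same rate. The term $\eta$ shows that the guarantee survives small violations of (2).

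To prove (a), we condition on all but ten votes. This gives models of fixed dimension, for which compactness yields a Lipschitz bound on seven of the eight subsets. Because the shifts are additive in the features, these bounds can be joined. Part (b) then needs a net only over $(W,B)$, since the class is convex in the remaining parameters. The full proof is in Appendix B. It does not give an explicit $C$, and the estimator is not computationally efficient.

## 4 Models with Fewer Features

We now show that Theorem 1 needs all three features.

**Theorem 3.**

*(a) Let $K=1$, and suppose that no nonzero pattern is flat. Then every $W'$ sufficiently close to $W$ is the weight vector of an equivalent model.*

*(b) Let $K=2$ and let $W$ be $7$-robust. For every $B$ and Lebesgue-almost every $A$, with $\pi$ normalized, the conclusion of Theorem 1 holds.*

*(c) Let $K=2$, and let $W_1>0>W_2$ entrywise. There are two equivalent models with weights $W$ whose odds differ at every $(\lambda,x)$. In both, no pattern is flat and the odds strictly increase with every vote.*

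The matrix in (c) can have any number of rows and any degree of robustness, so more sources cannot replace the third feature. We prove (a) and (b) in Appendix C and give the construction for (c) here.

Write $u=W_1^T\lambda$ and $v=W_2^T\lambda$. Fix $t_2>t_1>2\sum_{j,i}|W_{ji}|$, and put

$$c_i(s)=\coth(2s+t_i),\qquad \Delta(s)=c_1(s)-c_2(s)>0,\qquad G=e^{-ux_1+vx_2}.$$

With a common normalizing constant, define

$$\pi(\lambda,x,1)\propto G\,\Delta(v)\,(c_1(u)+x_1),\qquad \pi(\lambda,x,-1)\propto G\,\Delta(u)\,(c_2(v)-x_2).$$

Define $\pi'$ by exchanging $c_1$ and $c_2$ in this display while keeping $\Delta$ fixed. For $z=\pm1$ we have $\coth s+z=e^{sz}/\sinh s$, so both models have the form (2) with weights $W$. Passing from $\pi$ to $\pi'$ moves mass proportional to $G\Delta(u)\Delta(v)$ from $y=1$ to $y=-1$. Hence $p'=p$, and all the odds change. Finally,

$$o(\lambda,x)=\frac{\sinh(2u+t_2)}{\sinh(2v+t_1)}\;e^{(2u+t_1)x_1+(2v+t_2)x_2},$$

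and $o'$ is obtained by exchanging $t_1$ and $t_2$. Both depend on $x_1$, strictly increase in $u$, and strictly decrease in $v$. This proves (c).

## 5 Related Work

Estimating accuracies without ground truth goes back to Dawid and Skene [2], and the standard identifiability argument uses three conditionally independent groups of variables [8]. In weak supervision, dependencies are handled through a graph that is given or learned, and the guarantees rely on its missing edges [3–7]. Recent work fits pairwise Ising models to language model judges [9] and identifies mixture components that are independent on some pair of coordinates [10]. Each of these restricts the joint behavior of the sources. We are not aware of an earlier point-identification result for a label model with an unrestricted, strictly positive base model. In exchange, we need more sources, and interactions that are shared across subsets.

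Features have entered latent class models in two ways. In the first, they change the accuracies, and the sources are independent given the label and the features [11–13]. Egami and Shin [13] allow general feature-dependent error rates in this setting, but not unobserved causes of shared errors. In the second, features change only the class balance, as in the design of Hui and Walter [14]. This is the case $W=0$ of (2). With unrestricted components it gives only partial identification [15], unless one adds an assumption such as anchor observations that occur in a single class [16]. Our models have no anchors.

The closest idea is due to Kitamura and Laage [17]. They identify mixtures of regressions in which a covariate translates two unknown error distributions, by taking limits of Laplace or Fourier transforms. In our setting the features tilt unknown distributions on a finite set, so no such limit is available.

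Our proofs also draw on known techniques. Removing an unrestricted distribution by linear algebra follows the idea of functional differencing [18]. For pure exponential sums, Lemma 1 is closely related to the splitting theorem for product tensors of Lovitz and Petrov [19]. We give a direct proof that also covers polynomial coefficients. The estimator combines tests between convex sets [20] with minimum distance estimation [21].

## 6 Conclusion

We showed that the latent subsets of Socratic learning can take the place of independence assumptions. Three features identify arbitrarily dependent sources, two do so only for almost every base model, and one does not. Under quantitative conditions, nearly linearly many unlabeled points suffice to estimate all accuracies. We do not know whether ten sources is the minimum, or whether the sample bound can be attained in polynomial time.

## Appendix A: Proof of Main Theorem

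For each pattern $\lambda$, define vectors $R_\pm$ indexed by subsets:

$$R_y(x)=B_y(x)e^{y\lambda^TWx},\qquad\text{so that}\qquad p(\lambda,\cdot)=A_+(\lambda)R_++A_-(\lambda)R_-.$$

Primes denote the same objects for $\pi'$. Normalization plays no role in this appendix. A plane contains at most four vertices of $\{-1,1\}^3$, so an affine function is determined by its values at any five.

**Lemma 1.** *Let $\ell=2$ if $\mathcal V=\{-1,0,1\}^M$ and $\ell=1$ if $\mathcal V=\{-1,1\}^M$. Let $F(\lambda)=\sum_kP_k(\lambda)e^{E_k^T\lambda}$, with real polynomials $P_k$ and $E_k\in\mathbb R^M$. Suppose that $F$ vanishes on $\mathcal V$ and that its translates span a space of dimension at most $n$, where $n\ge2$. Then there is a set $J$ of all but at most $(n-2)/\ell$ sources with the following property. If the terms are grouped by the restriction of $E_k$ to $J$, then each group sums to zero on $\mathcal V$.*

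*Proof.* By an affine change of each variable, take $\mathcal V=\{0,\dots,\ell\}^M$, and regard $F$ as a function on $\mathbb Z^M$. We use the standard fact that an exponential polynomial with distinct real exponents vanishes on an integer lattice of full rank only if all its polynomial coefficients vanish. If $F\equiv0$, we can therefore take $J$ to be all sources.

Otherwise, let $T_j$ be the unit shift in coordinate $j$, and define

$$V_0=\operatorname{span}(F),\qquad V_j=V_{j-1}+T_jV_{j-1}+\dots+T_j^\ell V_{j-1}.$$

Every function in $V_M$ vanishes at the origin, and some translate of $F$ does not. Hence $\dim V_M\le n-1$.

Let $J=\{j:T_jV_j=V_j\}$. If two consecutive partial sums in the definition of $V_j$ are equal, then that partial sum is invariant under $T_j$ and equals $V_j$. So each $j\notin J$ increases the dimension by at least $\ell$, and there are at most $(n-2)/\ell$ such $j$.

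The shifts commute, so $T_jV_M=V_M$ for $j\in J$. Thus $V_M$ contains the translate of $F$ by any $\lambda\in\mathbb Z^M$ whose coordinates outside $J$ lie in $\{0,\dots,\ell\}$, and $F(\lambda)=0$ for all such $\lambda$. Now fix the coordinates outside $J$ and apply the standard fact on $\mathbb Z^J$. ∎

In particular:

> **(★)** If $W$ is $r$-robust, then any $\ell r+2$ functions $\lambda\mapsto e^{\lambda^TWv}$ with distinct $v\in\mathbb R^K$ are linearly independent on $\mathcal V$.

**Lemma 2.** *Let $K=2$, let $W$ be $7$-robust, and let $p'=p$. Then $W'$ is $\pm(W_1,W_2)$, $\pm(W_2,W_1)$, or $0$.*

*Proof.* Order the subsets as $x^1=(1,1)$, $x^2=(-1,-1)$, $x^3=(1,-1)$, $x^4=(-1,1)$. The vectors $R_+,R_-,R'_+,R'_-$ are dependent for every $\lambda$. Expanding their determinant gives

$$\sum_{\sigma\in S_4}\operatorname{sgn}(\sigma)\,\kappa_\sigma\exp\Big(\lambda^T\big[W(x^{\sigma(1)}-x^{\sigma(2)})+W'(x^{\sigma(3)}-x^{\sigma(4)})\big]\Big)=0,$$

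with constants $\kappa_\sigma>0$. Put

$$a=W_1+W_1',\qquad b=W_2-W_2',\qquad c=W_2+W_2',\qquad d=W_1-W_1'.$$

Omitting a factor of $2$, the even permutations $1234$, $3412$, $1342$, $4213$, $1423$, $2314$ have exponents $a+b$, $a-b$, $c$, $c$, $d$, $-d$. The other six even permutations give the negatives of these. The odd permutations give the same list with $W'$ replaced by $-W'$. After merging repeats, we have sixteen terms with exponents

$$\text{positive: }\ \pm a\pm b,\ \pm c,\ \pm d;\qquad\quad\text{negative: }\ \pm c\pm d,\ \pm a,\ \pm b.$$

Apply Lemma 1 with $n=16$, so that $J$ omits at most seven sources. Every group contains terms of both signs, so the two lists are equal as sets after restriction to $J$. Also, $a+d=2W_1$ and $b+c=2W_2$ are linearly independent on $J$.

*Case 1: none of $a,b,c,d$ vanishes on $J$.* Restrict all vectors to $J$. Each of $\pm a,\pm b,\pm c,\pm d$ is the midpoint of two distinct listed points, so it is not an extreme point of the common convex hull. The hull therefore equals both $\operatorname{conv}\{\pm a\pm b\}$ and $\operatorname{conv}\{\pm c\pm d\}$. Its span contains $a+d$ and $b+c$, so it is a nondegenerate parallelogram. Comparing midpoints of sides gives $\{\pm a,\pm b\}=\{\pm c,\pm d\}$. Independence of $a+d$ and $b+c$ leaves

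$$(c,d)=(b,a),\qquad(c,d)=(a,-b),\qquad\text{or}\qquad(c,d)=(-a,b).$$

These say that $W'$ is $0$, $(W_2,W_1)$, or $-(W_2,W_1)$ on $J$. Each list has eight distinct points, so every group has exactly two terms. Two exponentials that cancel on $\mathcal V$ have the same exponent in all coordinates. The relation between $(c,d)$ and $(a,b)$ therefore holds for all sources.

*Case 2: one of $a,b,c,d$ vanishes on $J$.* The substitutions $(a\leftrightarrow b,\ c\leftrightarrow d)$ and $(a\leftrightarrow d,\ b\leftrightarrow c)$ preserve the hypotheses, so it suffices to treat $d=0$ on $J$. Then $0$ is in the second list. Since $a\ne0$ on $J$, either $b$ or $c$ vanishes on $J$. If $c$ did, then $a$ and $b$ would be independent and $a+b$ would be missing from the second list. So $b=d=0$ on $J$, and $a,c$ are independent there.

The group of $a$ now consists of $a+b$, $a-b$ and $a$. It gives

$$\kappa_1e^{2b^T\lambda}+\kappa_2e^{-2b^T\lambda}=\kappa_3\quad\text{on }\mathcal V,$$

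with positive constants. By strict convexity, $b^T\lambda$ takes at most two values on $\mathcal V$, so $b=0$. The group of $c$ gives $d=0$ in the same way. Undoing the substitutions, either $b=d=0$ or $a=c=0$. That is, $W'=\pm W$. ∎

The next two lemmas use one expansion. For functions $\psi_\pm$ on four subsets,

$$\begin{aligned}\det(R_+,\,R_+\psi_+,\,R_-,\,R_-\psi_-)=\sum_{\{x,x'\}}&\kappa_{xx'}\,\big(\psi_+(x)-\psi_+(x')\big)\big(\psi_-(z)-\psi_-(z')\big)\\&\times e^{\lambda^TW(x+x'-z-z')}.\end{aligned} \tag{3}$$

Here products of vectors are entrywise, the sum is over the six pairs, $\{z,z'\}$ is the complementary pair, and $\kappa_{xx'}=\pm B_+(x)B_+(x')B_-(z)B_-(z')$. We also write $\mathcal L$ for the linear space of functions

$$h(\lambda,x,y)=\alpha_y(\lambda)+\beta_y(x)+y\lambda^TDx,\qquad D\in\mathbb R^{M\times K}.$$

A positive distribution is an augmented model exactly when its logarithm lies in $\mathcal L$. The following first-order version of Lemma 2 is needed for Theorem 2.

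**Lemma 3.** *Let $K=2$ and let $W$ be $7$-robust. If $h\in\mathcal L$ and $\sum_y\pi h=0$ for all $(\lambda,x)$, then $D=0$.*

*Proof.* The determinant (3) vanishes on $\mathcal V$ for $\psi_y(x)=\beta_y(x)+y\lambda^TDx$. Its exponents are $\pm4W_1$, $\pm4W_2$ and $0$.

The coefficients for $\pm4W_1$ are quadratics in $D_2^T\lambda$ with nonzero leading coefficient. Those for $\pm4W_2$ are such quadratics in $D_1^T\lambda$. The translates of each of these four terms span at most three dimensions. The remaining term is a quadratic $Q$ in both linear forms, and its translates lie in the span of $Q$, $D_1^T\lambda$, $D_2^T\lambda$ and $1$.

Lemma 1 therefore applies with $n=16$. The five exponents are distinct on $J$, so each coefficient vanishes on $\mathcal V$. Hence each $D_i^T\lambda$ takes at most two values, and $D=0$. ∎

**Lemma 4.** *Let $K=3$, let $W$ be $7$-robust, and let $\mathcal X$ consist of seven subsets. Let $f(t)=t$ or $f(t)=e^t-1$, and suppose that*

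$$\sum_y\pi(\lambda,x,y)\,f\big(\alpha_y(\lambda)+\beta_y(x)\big)=0\quad\text{on }\mathcal V\times\mathcal X. \tag{4}$$

*Then $\beta_+$ and $\beta_-$ are constant on some six subsets in $\mathcal X$. If the votes are informative on every subset in $\mathcal X$, both are constant on $\mathcal X$.*

*Proof.* Constants may be moved between $\alpha_y$ and $\beta_y$. Put $\psi_y=f(\beta_y)$. Both choices of $f$ satisfy $f(\alpha+\beta)=f(\alpha)+f'(\alpha)f(\beta)$ with $f'>0$. So (4) is a linear relation among $R_+,R_+\psi_+,R_-,R_-\psi_-$ in which the second and fourth coefficients are nonzero.

Suppose first that one of the two functions is constant, say $\beta_+=0$. Then $R_+,R_-,R_-\psi_-$ are dependent. Their minor on subsets $x,z,z'$ has three terms with distinct exponents. The term with exponent $W(x-z-z')$ has a coefficient that is a nonzero multiple of $\psi_-(z)-\psi_-(z')$. By (★), $\beta_-$ is constant too.

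Now suppose that neither is constant. In (3), two pairs have the same exponent only if they are complementary and have the same sum. By (★), for distinct $x,x',z,z'\in\mathcal X$,

$$x+x'\ne z+z'\quad\Longrightarrow\quad\beta_+(x)=\beta_+(x')\ \text{ or }\ \beta_-(z)=\beta_-(z'). \tag{5}$$

The premise always holds if one of the pairs is an edge of the cube.

The cube graph on $\mathcal X$ is connected and has minimum degree two. Choose an edge $\{x^*,x'\}$ on which $\beta_+$ is not constant. By (5), $\beta_-$ is constant off this edge, and we take that constant to be $0$. Name the endpoints so that $\beta_-(x^*)\ne0$. Let $x''\ne x'$ be another neighbor of $x^*$ in $\mathcal X$. By (5) again, $\beta_+$ is constant off $\{x^*,x''\}$, and we take that constant to be $0$. Then $\beta_+(x')=0$, so $\beta_+(x^*)\ne0$.

Both functions vanish at the four remaining vertices. Choose $z$ among them, and then $z'\ne z$ among them with $x^*+z\notin\{x'+z',\,x''+z'\}$. This excludes at most two of the three candidates. Both functions differ on $\{x^*,z\}$, so (5) gives $\beta_-(x')=0$ and $\beta_+(x'')=0$. Thus both vanish off $x^*$, which proves the first claim.

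On the other six subsets, (4) reads $o(\lambda,x)f(\alpha_+(\lambda))+f(\alpha_-(\lambda))=0$. If $o(\lambda,\cdot)$ is not constant on these six, then $\alpha_\pm(\lambda)=0$, and (4) at $x^*$ gives

$$o(\lambda,x^*)=-f(\beta_-(x^*))/f(\beta_+(x^*)).$$

The remaining patterns share one value of $W^T\lambda$. Indeed, for any two of them, $x\mapsto(\lambda-\lambda')^TWx$ is constant on six vertices. So the votes are not informative on $x^*$, which proves the second claim. ∎

**Lemma 5.** *Let $K=3$, let $W$ be $7$-robust, and let $\mathcal X$ consist of seven subsets on which the votes are informative.*

*(a) If $p'=p$ on $\mathcal V\times\mathcal X$, then after flipping $\pi'$ if necessary, $W'=W$ and $B'_y/B_y$ is constant on $\mathcal X$ for each $y$.*

*(b) If $h\in\mathcal L$ and $\sum_y\pi h=0$ on $\mathcal V\times\mathcal X$, then $h$ does not depend on $x\in\mathcal X$.*

*Proof.* The set $\mathcal X$ contains a face on which only features $1$ and $2$ vary, and one on which only features $1$ and $3$ vary. The restriction of (2) to either face is a model with two features and $7$-robust weights.

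(a) By Lemma 2,

$$W_1'\in\{\pm W_1,\pm W_2,0\}\cap\{\pm W_1,\pm W_3,0\}=\{\pm W_1,0\}.$$

So neither face has exchanged columns, and $W'\in\{W,-W,0\}$.

Suppose that $W'=0$, and restrict to four affinely independent vertices in $\mathcal X$. Then all vectors $p(\lambda,\cdot)$ lie in the span of two fixed independent vectors $q,q'\in\mathbb R^4$. Hence $\det(R_+,R_-,q,q')=0$ on $\mathcal V$. This determinant has twelve distinct exponents $W(x-x')$, and its coefficients are nonzero multiples of the $2\times2$ minors of $(q,q')$. By (★) all these minors vanish, a contradiction.

After a flip, we therefore have $W'=W$ and $\log(\pi'/\pi)=\alpha_y(\lambda)+\beta_y(x)$. Apply Lemma 4 with $f(t)=e^t-1$.

(b) Lemma 3 on the two faces gives $D=0$. Apply Lemma 4 with $f(t)=t$. ∎

*Proof of Theorem 1.* Apply Lemma 5(a) to two different choices of $\mathcal X$. The flip is the same for both, since it is determined by $W'=W$. Hence $B'_y/B_y$ is constant on all eight subsets, and we may rescale so that $B'=B$. If $\lambda$ is not flat, then $R_+$ and $R_-$ are independent, so $p'=p$ gives $A'_\pm(\lambda)=A_\pm(\lambda)$. ∎

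*Proof of Corollary 1.* Now $\ell=1$, so the set $J$ in Lemma 2 omits at most fourteen sources. Case 1 is unchanged. In Case 2, a linear form with at most two values on $\{-1,1\}^M$ has at most one nonzero coefficient. So Lemma 2 holds outside at most two rows. As in Lemma 5, $W'$ agrees with $W$, $-W$ or $0$ outside a set $I$ of at most four rows.

Fix the votes in $I$. The remaining weights are $10$-robust, so (★) covers twelve functions. This is all that the exclusion of $0$ and the proof of Lemma 4 require. After a flip, $D=W'-W$ vanishes outside $I$.

Fix $\mathcal X$. By the first claim of Lemma 4, for each setting of the votes in $I$, the function $\log(B'_+/B_+)(x)+\lambda^TDx$ is constant on six subsets in $\mathcal X$. Compare two settings that differ only in source $j$. The linear form given by row $j$ of $D$ is constant on five vertices, so it is zero. Thus $W'=W$, and we finish with Lemma 4 as before. ∎

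## Appendix B: Proof of Theorem 2

Throughout, $C$ denotes constants that depend only on $\tau$.

### B.1 Ten Sources

Let $\mathcal K$ be the set of ten-source augmented models that satisfy (C1) and (C4) and have all probabilities at least $\tau$. The weights are linear functions of the log-probabilities on any seven subsets, and $\mathcal L$ is closed. Hence $\mathcal K$ is compact.

Each model in $\mathcal K$ is informative on at least seven subsets. Suppose that it failed on both $x$ and $x'$. Taking the ratio of the odds, $\lambda^TW(x-x')$ would be constant outside two level sets of $W^T\lambda$. Varying three sources gives $27$ patterns with distinct values of $W^T\lambda$. The form $\lambda^TW(x-x')$ takes any one value on at most $9$ of them, whereas it would have to be constant on $25$.

**Lemma 6.** *For all $\mu,\mu'\in\mathcal K$, with observed distributions $p,p'$, there is a subset $x^*$ such that, after flipping $\mu'$ if necessary,*

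$$|\log(\mu'/\mu)(\lambda,x,y)|\le C\|p-p'\|_1\quad\text{whenever }x\ne x^*.$$

*Proof.* Otherwise there are pairs $\mu_n,\mu_n'$ that violate the bound with $C=n$ for every $x^*$ and both flips. The left side is at most $\log(1/\tau)$, so $\|p_n-p_n'\|_1\to0$. Pass to a subsequence converging to $\mu,\mu'$. These limits are equivalent.

Let $\mathcal X$ be seven subsets on which $\mu$ is informative. By (C4), $R_+$ and $R_-$ are independent on $\mathcal X$ for every pattern. So Lemma 5(a) gives $\mu'=\mu$ on $\mathcal X$, after flipping $\mu'$ and all $\mu'_n$ if necessary.

Let $h_n$ be $\log(\mu_n'/\mu_n)$ restricted to $\mathcal X$. Then $h_n\to0$ and $\|h_n\|_\infty>n\|p_n-p_n'\|_1$. A subsequence of $h_n/\|h_n\|_\infty$ converges to some $h\ne0$ that is the restriction of a member of $\mathcal L$. Dividing

$$\sum_y\mu_n(e^{h_n}-1)=p_n'-p_n$$

by $\|h_n\|_\infty$ and taking limits gives $\sum_y\mu h=0$ on $\mathcal V\times\mathcal X$. By Lemma 5(b), $h$ does not depend on $x$. Independence of $R_+$ and $R_-$ then gives $h=0$, a contradiction. ∎

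### B.2 Stability

Let $\epsilon=\|p-p'\|_1$. For each value $s$ of $(\Lambda_{11},\dots,\Lambda_M)$, the conditional models $\pi_s$ and $\pi_s'$ lie in $\mathcal K$. Put $\epsilon_s=\|p_s-p_s'\|_1$. Since $s$ is observed,

$$\sum_s|\pi(s)-\pi'(s)|\le\epsilon,\qquad\sum_s\pi(s)\,\epsilon_s\le2\epsilon. \tag{6}$$

Let $s_0$ minimize $\epsilon_s$. Flip $\pi'$ if necessary so that Lemma 6 holds at $s_0$ with no further flip, and call the excluded subset $x_0$.

The same orientation works for every $s$. Indeed, if Lemma 6 uses the other one at $s$, then the first ten rows satisfy $|W-W'|\le C\epsilon_{s_0}$ and $|W+W'|\le C\epsilon_s$ entrywise. By (C1), this forces $\epsilon_s\ge1/C$, and then the bound of Lemma 6 is trivial in either orientation.

Let $h_s=\log(\pi_s'/\pi_s)$, and fix a ten-source pattern $\lambda_0$. The function

$$x\mapsto h_s(\lambda,x,y)-h_{s_0}(\lambda_0,x,y)$$

is affine, because $\log(B_y'/B_y)$ cancels. It is bounded by $C\epsilon_s$ at six vertices, and hence at all eight. With $c_y=h_{s_0}(\lambda_0,x_0,y)$, we obtain

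$$\big|h_s(\lambda,x,y)-c_y\mathbf 1\{x=x_0\}\big|\le C\epsilon_s.$$

Both terms on the left are bounded by $\log(1/\tau)$. Exponentiating and using (6) gives

$$\big\|\pi'-\pi\,e^{c_y\mathbf 1\{x=x_0\}}\big\|_1\le C\epsilon. \tag{7}$$

Put $\zeta_y=(e^{c_y}-1)\,\pi(X=x_0,Y=y)$. Summing over $y$ at $x_0$ in (7), and using $\|p-p'\|_1=\epsilon$, gives

$$\sum_\lambda\Big|\sum_y\zeta_y\,\pi(\lambda\mid x_0,y)\Big|\le C\epsilon.$$

Test this against the constant $1$ and against the average vote. With $m_y=\mathbb E_\pi[Y\bar\Lambda\mid x_0,y]\in[\tau,1]$, we get

$$|\zeta_++\zeta_-|\le C\epsilon,\qquad|m_+\zeta_+-m_-\zeta_-|\le C\epsilon.$$

Hence $|\zeta_+|+|\zeta_-|\le C\epsilon$, and (7) gives $\|\pi-\pi'\|_1\le C\epsilon$.

If we flipped $\pi'$, then by (C3) the values of $\mathbb E[Y\bar\Lambda]$ under the two models differ by at least $2\tau$. In that case $\epsilon\ge1/C$, and the bound is trivial for the original $\pi'$. This proves (a).

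### B.3 Estimation

We may assume $N\ge C$. To each model associate

$$\theta(\lambda,x,y)=\log B_y(x)+y\lambda^TWx,\qquad\text{normalized by }\textstyle\sum_x\log B_y(x)=0.$$

These functions form a space of dimension $3M+14$, and $\pi(x\mid\lambda,y)\propto e^\theta$. A model is specified by $\theta$ and the distribution of $(\Lambda,Y)$. By (C2), $\pi(x\mid\lambda,y)\ge\tau$, so $\|\theta\|_\infty\le\log(1/\tau)$. Let $\Theta$ be a maximal $1/N$-separated set, in this norm, of parameters of members of $\mathcal C_\tau$. By comparing volumes, $|\Theta|\le(CN)^{3M+14}$.

For $\theta\in\Theta$, let $\mathcal P_\theta$ be the closure of the set of models in $\mathcal C_{\tau/2}$ with parameter $\theta$. It is compact and convex, because (C1) and (C4) involve only $\theta$, while (C2) and (C3) are linear inequalities in $\pi$.

Let $\pi\in\mathcal C_\tau$ be within $\eta$ of $\pi^\circ$. Replace its parameter by the nearest $\theta_0\in\Theta$, keeping the distribution of $(\Lambda,Y)$. Every probability changes by a factor between $e^{-2/N}$ and $e^{2/N}$. The result $\pi_0$ therefore lies in $\mathcal P_{\theta_0}$ and satisfies $\|\pi_0-\pi^\circ\|_1\le\eta+C/N$.

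Fix $\theta,\theta'\in\Theta$ and $g\in\mathcal G\cup-\mathcal G$. Part (a), applied with $\tau/2$ and extended to the closures, gives

$$\max_{\mu\in\mathcal P_\theta,\ \mu'\in\mathcal P_{\theta'}}\ \min_t\ \Big[\mathbb E_\mu g-\mathbb E_{\mu'}g-C\big(\mathbb E_\mu t-\mathbb E_{\mu'}t\big)\Big]\le0,$$

where $t$ ranges over functions of $(\lambda,x)$ with values in $[-1,1]$. The expression is affine in $(\mu,\mu')$ and in $t$. By von Neumann's minimax theorem, a single test $t=t_{\theta,\theta',g}$ satisfies

$$\mathbb E_\mu g-\mathbb E_{\mu'}g\le C\big(\mathbb E_\mu t-\mathbb E_{\mu'}t\big)\quad\text{for all }\mu\in\mathcal P_\theta,\ \mu'\in\mathcal P_{\theta'}. \tag{8}$$

Let $\hat\pi\in\bigcup_\theta\mathcal P_\theta$ minimize the largest absolute difference between $\mathbb E_{\hat\pi}t$ and the sample mean of $t$, over these at most $2|\Theta|^2|\mathcal G|$ tests. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every sample mean is within

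$$\xi=\sqrt{2\log(4|\Theta|^2|\mathcal G|/\delta)/N}$$

of its expectation. Since $\pi_0$ is a candidate, every test then satisfies $|\mathbb E_{\hat\pi}t-\mathbb E_{\pi_0}t|\le2(\xi+\eta+C/N)$. Applying (8) to $\hat\pi$ and $\pi_0$, and adding $\|\pi_0-\pi^\circ\|_1$, proves (b). ∎

## Appendix C: Proof of Theorem 3(a) and (b)

(a) Keep $B'=B$. For $\lambda\ne0$, the vectors $R_\pm$ form a basis of $\mathbb R^2$ in which $p(\lambda,\cdot)$ has positive coordinates. There are finitely many patterns, so the same is true of $R'_\pm$ for all $W'$ near $W$. Let $A'_\pm(\lambda)$ be the new coordinates. At $\lambda=0$ we have $R'_\pm=R_\pm$, and we keep $A'_\pm(0)=A_\pm(0)$.

(b) By Lemma 2, an equivalent model has one of five weight matrices $W'$. After scaling, $B'$ has six free parameters. Given $(W',B')$, let $\Omega$ be the set of patterns at which

$$\operatorname{span}(R_+,R_-)\not\subseteq\operatorname{span}(R'_+,R'_-).$$

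For $\lambda\in\Omega$, at most one ratio $A_+(\lambda)/A_-(\lambda)$ puts $p(\lambda,\cdot)$ in the second span. Where it exists, this ratio is a semialgebraic function of $B'$. So if seven given patterns lie in $\Omega$, their seven ratios lie in a fixed semialgebraic set of dimension at most six. Take the union over $W'$ and over all choices of seven patterns. For $A$ outside the resulting null set, every equivalent model has $|\Omega|\le6$.

Two sources have nine joint votes, so we can fix their votes to avoid $\Omega$. The remaining weights are $5$-robust, so (★) covers twelve functions. On these patterns $R_+,R_-,R'_y$ are dependent for each $y$.

After a flip, $W'=WS$, where $S$ is zero, the coordinate exchange, or the identity. Consider the minor of $R_+,R_-,R'_+$ on the subsets $x^1,x^2,x^3$ of Lemma 2. It has six terms with nonzero coefficients and exponents $W(x^i-x^j+Sx^k)$. The vector $x^1-x^2+Sx^3$ equals $(2,2)$ if $S=0$ and $(1,3)$ if $S$ is the exchange. In either case it occurs only once among the six, contradicting (★).

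Hence $W'=W$, and $R_y'=R_y\psi_y$ with $\psi_y=B'_y/B_y$. The three-term minor from the proof of Lemma 4 shows that each $\psi_y$ is constant. The conclusion follows as in the proof of Theorem 1. ∎
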